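# Identifiability Theory for Truncated Expected Signatures of Ornstein–Uhlenbeck Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many levels of the expected signature, taken over one time window and without a time channel, determine a stationary Ornstein–Uhlenbeck process in dimension $d\ge2$. Three levels never suffice: they are compatible with every speed of mean reversion. At any given horizon, four levels determine almost every process among all stationary Ornstein–Uhlenbeck processes. They determine every reversible process and, for $d\ge3$, every process without non-trivial linear symmetries, at all horizons. On sufficiently short windows they determine every process without exception. No non-resonance condition is needed, although discrete samples of the same processes can be aliased. The proofs express the fourth level through quadratic functionals of the curve traced by the second level as the horizon grows, and then recover that curve.

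# Chapter 1. Introduction

## 1.1 Mathematical Context and Motivation

Signature calibration cuts an observed path into blocks, averages their truncated signatures, and searches for parameters that reproduce the average. Schenck [15] develops this method for Ornstein–Uhlenbeck (OU) processes and omits the time channel to reduce the dimension.

The omission raises a basic question. Mean reversion is a rate, while a signature is unchanged by reparametrising time. It is not evident that finitely many such moments, all taken at one horizon, can determine a matrix of rates.

## 1.2 Mathematical Foundations

Consider the process in $\mathbb R^d$ given by

$$dX_t=\theta(\mu-X_t)\,dt+\sigma\,dW_t,\qquad Q=\sigma\sigma^\top .$$

Let $\Psi$ be the set of pairs $\psi=(\theta,Q)$ such that the eigenvalues of $\theta$ have positive real part and $Q$ is positive definite. The process starts from its invariant law $N(\mu,\Sigma)$, where $\theta\Sigma+\Sigma\theta^\top=Q$. Its truncated expected signature is

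$$\Phi_{T,M}(\psi)=\Big(\mathbb E\int_{0<t_1<\dots<t_k<T}\circ\, dX_{t_1}\otimes\cdots\otimes\circ\, dX_{t_k}\Big)_{k\le M}.$$

This does not depend on $\mu$, so we set $\mu=0$. Its odd levels vanish. For $d=1$ it is a function of $\operatorname{Var}(X_T-X_0)$ and cannot determine $\psi$, so we assume $d\ge2$.

A *partner* of $\psi$ is any $\tilde\psi\in\Psi$ with $\Phi_{T,4}(\tilde\psi)=\Phi_{T,4}(\psi)$. We call $\psi$ *determined* if it is its own only partner. A *symmetry* of $\psi$ is an invertible matrix $g$ with $g\theta=\theta g$ and $gQg^\top=Q$. We call $\psi$ *asymmetric* if its only symmetries are $\pm I$.

## 1.3 Research Gap and Objectives

Theorem 4.9 of [15] asserts local identifiability for every $M\ge2$ under a non-resonance condition. This cannot hold at $M=2$, where there are more parameters than coordinates. The argument there concerns the exponential of an operator, of which only the value on the unit tensor is observed. The generator formula of [15] also depends on $\mu$, so it does not describe the equilibrium process. We derive the formulas we need directly.

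Our objective is to find the level at which identification begins, and to prove it globally.

## 1.4 Research Contributions

**Theorem 1.1 (Identification begins at level four).** *Let $d\ge2$ and $T>0$.*

1. *For every $\psi\in\Psi$ and $\kappa>0$ there is $\tilde\psi\in\Psi$ such that $\Phi_{T,3}(\tilde\psi)=\Phi_{T,3}(\psi)$ and all eigenvalues of $\tilde\theta$ have real part $\kappa$. The map $\Phi_{T,3}$ is injective on no non-empty open set.*
2. *The parameter $\psi$ is determined by $\Phi_{T,4}(\psi)$ under each one of the following conditions.*
   - **(N)** *$d\ge3$ and $\psi$ is asymmetric.*
   - **(R)** *The process is reversible, that is, $\theta\Sigma$ is symmetric.*
   - **(B)** *$T\operatorname{tr}(Q^{-1}\theta\Sigma\theta^\top)\le\varepsilon_d$, where $\varepsilon_d>0$ depends only on $d$.*
3. *Lebesgue-almost every $\psi\in\Psi$ is determined, including when $d=2$.*

Three features deserve emphasis. First, the competing parameter ranges over all of $\Psi$. Second, (N) and (R) do not involve $T$, and (N) allows complex eigenvalues, repeated eigenvalues and Jordan blocks. Third, every process satisfies (B) on short enough blocks.

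We do not prove that every parameter is determined at every horizon. Chapter 7 lists the remaining cases.

## 1.5 Organisation

Chapter 2 reviews earlier work, and Chapter 3 analyses the fourth level. Chapter 4 proves part 1 and cases (R) and (N). Chapter 5 treats the plane, and Chapter 6 treats short blocks and calibration.

# Chapter 2. Literature Review and Theoretical Foundations

## 2.1 Expected Signatures in Statistical Inference

Under growth conditions or after normalisation, the full expected signature determines the law of the signature [5, 6]; see [8] for recent results on augmented paths. These theorems use infinitely many levels.

Calibration from finitely many levels goes back to Papavasiliou and Ladroue [12], who assume that their moment equations have a unique solution. Semnani, Guan, Robeva and Lee [17] assume an invertible Jacobian and obtain a solution near the true parameter. Identifiability from truncated tensors has been studied algebraically for mixtures of Brownian motions [1] and for piecewise linear and polynomial paths [1, 13]. Those parametrisations are polynomial, whereas the OU parametrisation is transcendental.

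## 2.2 Model-Implied Signatures and Block Estimators

Wick expansions of Gaussian expected signatures are standard; see Cass and Ferrucci [4]. Estimation from one path is treated in [10, 11, 15, 16]. Huber [10] and Schenck [16] analyse the fourth level for independent coordinates in order to find the discretisation bias. Proposition 3.1 evaluates the same expansion for coupled coordinates.

## 2.3 Aliasing and Positioning

The law of the samples $(X_{kT})_k$ depends only on $\Sigma$ and $e^{-\theta T}$, and these need not determine $\theta$. This is the aliasing problem of Phillips [14] and of Hansen and Sargent [9]. A similar obstruction for signatures is anticipated in [15, Section 4.5.6]. Theorem 1.1 rules it out at level four under (N). We know of no earlier global identifiability theorem for this model from a truncated signature without time augmentation.

# Chapter 3. Mathematical Framework

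This chapter expresses the first four levels through one matrix-valued curve and establishes what two partners must share.

Since $\Phi_{T,M}(\theta,Q)=\Phi_{1,M}(T\theta,TQ)$, **we take $T=1$ in all proofs**. The change of coordinates $g\cdot\psi=(g\theta g^{-1},gQg^\top)$ acts on level $k$ by $g^{\otimes k}$. It preserves partners and all hypotheses of Theorem 1.1.

## 3.1 The Level-Two Curve

Put

$$\vartheta=\theta^\top,\qquad \Omega=\tfrac12Q-\Sigma\vartheta .$$

The matrix $\Omega$ is antisymmetric and vanishes exactly in the reversible case. It is the irreversible circulation of [18].

Let $h(u)$ be the expected second level over $[0,u]$. Converting to Itô form and using $\mathbb E[X_0X_u^\top]=\Sigma e^{-\vartheta u}$ gives

$$h'(u)=\tfrac12Q-\Sigma(I-e^{-\vartheta u})\vartheta,\qquad h(u)=u\Omega+\Sigma(I-e^{-\vartheta u}). \tag{3.1}$$

Write $h=S+A$ for the symmetric and antisymmetric parts, and put $H=h(1)$.

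Let $\mathcal A$ be the algebra of real polynomials in $\vartheta$. Since $\vartheta$ is invertible, differentiating (3.1) at zero shows that $h$ spans the space

$$\mathcal W=\mathcal W_0+\mathbb R\Omega,\qquad\text{where }\mathcal W_0=\Sigma\mathcal A .$$

The antisymmetric parts of the elements of $\mathcal W_0$ form a space $\mathcal W_A$. It contains $\Omega$, and hence every $A(u)$.

## 3.2 The Level-Four Formula

Define three tensors in $\mathbb R^{d\times d}\otimes\mathbb R^{d\times d}$:

$$\alpha=\int_0^1h(1-u)\otimes dh(u),\qquad \beta=\int_0^1h\otimes dh,\qquad \gamma=\int_0^1(1-u)\,h'\otimes h'\,du .$$

The tensors $\alpha$ and $\gamma$ are symmetric in their two factors. The symmetric part of $\beta$ is $\frac12H\otimes H$.

We write $\beta(ij,kl)=\int h_{ij}\,dh_{kl}$, and similarly for other tensors. Indices may be replaced by vectors, with $h_{\xi\eta}=\xi^\top h\eta$. Superscripts select the symmetric or antisymmetric part of each factor, so that $\beta^{SA}=\int S\otimes dA$.

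**Proposition 3.1 (Level four).** *The expected fourth level is*

$$E_{ijkl}=\alpha(ij,kl)-\alpha(ik,jl)+\gamma(ik,jl)-\gamma(il,jk)+\beta(jk,il). \tag{3.2}$$

The proof is in the Appendix. Two special cases are

$$E_{\xi\xi\eta\eta}=\alpha(\xi\xi,\eta\eta)-\alpha(\xi\eta,\xi\eta)+\tfrac12H_{\xi\eta}^2, \tag{3.3}$$

$$E_{\eta\xi\xi\eta}-E_{\xi\eta\eta\xi}=\int_0^1\big(h_{\xi\xi}\,dh_{\eta\eta}-h_{\eta\eta}\,dh_{\xi\xi}\big). \tag{3.4}$$

Thus the fourth level at one horizon records a signed area swept out by the increment variances at all shorter horizons.

## 3.3 Supporting Lemmas

**Lemma 3.2 (Comparison).** *Let $h,\tilde h$ be $C^1$ matrix curves starting at zero, with the same endpoint and the same tensor (3.2). Put $\mathsf a=\alpha-\tilde\alpha$ and $\mathsf b=\beta-\tilde\beta$. Then, for all vectors $\xi,\eta$:*

- (a) $\mathsf b^{SS}=0$ *and* $\mathsf b^{AA}=0$;
- (b) $\mathsf b^{SA}(\xi\xi,\xi\eta)=0$;
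- (c) $\mathsf a^{SA}=\mathsf b^{SA}$;
- (d) $\mathsf a(\xi\xi,\eta\eta)=\mathsf a(\xi\eta,\xi\eta)$.

**Proof.** The tensor $\mathsf a$ is symmetric in its two factors and $\mathsf b$ is antisymmetric. Equations (3.3) and (3.4) give (d) and $\mathsf b^{SS}=0$. The identities $E_{\xi\xi\xi\eta}=\beta(\xi\xi,\xi\eta)$ and $E_{\eta\xi\xi\xi}=\beta(\xi\xi,\eta\xi)$ give (b).

The $\gamma$ terms cancel in $E_{\xi\xi kl}$ and in $E_{kl\xi\xi}$. Taking the parts antisymmetric in $k,l$ yields

$$\mathsf a^{SA}(\xi\xi,kl)=-\mathsf b(\xi k,\xi l)=\mathsf b(k\xi,l\xi). \tag{3.5}$$

The second equality and $\mathsf b^{SS}=0$ give $\mathsf b^{AA}(\xi k,\xi l)=0$. So $\mathsf b^{AA}$ alternates in all four slots, and is therefore symmetric in its two factors. Being also antisymmetric, it vanishes.

Equation (3.5) now reads

$$\mathsf a^{SA}(\xi\xi,kl)=\mathsf b^{SA}(\xi l,\xi k)-\mathsf b^{SA}(\xi k,\xi l).$$

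Differentiating (b) in $\xi$ gives $2\mathsf b^{SA}(\xi k,\xi l)=-\mathsf b^{SA}(\xi\xi,kl)$. Substitution proves (c). ∎

Call $\psi$ *regular* if $\mathcal W_0$ contains no non-zero antisymmetric matrix. Reversible parameters are regular, since $\mathcal W_0$ then consists of symmetric matrices. If $\Sigma m$ is antisymmetric with $0\ne m\in\mathcal A$, then $e^{sm^\top}$ is a non-trivial one-parameter group of symmetries. Hence asymmetric parameters are regular too.

The *range* of a tensor $\sum x_k\otimes y_k$ is the space of all $\sum\ell(x_k)y_k$, where $\ell$ is a linear functional.

**Lemma 3.3 (Ranges).** *If $\psi$ is regular, the tensors $\beta$, $\beta-\alpha$ and $\beta^{SA}-\alpha^{SA}$ have ranges $\mathcal W$, $\mathcal W_0$ and $\mathcal W_A$ respectively.*

**Proof.** By regularity, $\Theta(\Sigma m+c\Omega)=\Sigma m\vartheta$ defines a linear map of $\mathcal W$ onto $\mathcal W_0$. Equation (3.1) becomes $h'=\frac12Q-\Theta h$.

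Suppose $F=\ell(h)$ satisfies $\int F\,dh=0$. Applying $\ell$ gives $F(1)=0$. Applying $\ell\circ\Theta$ then gives

$$0=-\int_0^1FF''\,du=\int_0^1(F')^2\,du .$$

So $\ell$ vanishes on $\mathcal W$. The map $\mathcal W^*\to\mathcal W$ defined by $\beta$ is thus injective, hence onto.

Next put $\phi(u)=h(u)-h(1-u)$. Since $\phi(1-u)=-\phi(u)$,

$$\beta-\alpha=\tfrac12\int_0^1\phi(u)\otimes\big(h'(u)-h'(1-u)\big)\,du=-\tfrac12\int_0^1\phi\otimes\Theta\phi\,du. \tag{3.6}$$

The curve $\phi$ spans $\mathcal W$. Indeed, suppose $F=\ell(h)$ satisfies $F(u)=F(1-u)$. The non-zero exponents on the two sides lie in opposite half-planes, so $F$ is affine. It is then constant, and therefore zero. Hence $\int\phi\otimes\phi\,du$ has range $\mathcal W$, and (3.6) has range $\mathcal W_0$.

Finally, the kernel of $\operatorname{sym}$ on $\mathcal W$ is $\mathbb R\Omega$, which $\Theta$ annihilates. So $\operatorname{asym}\circ\,\Theta=L\circ\operatorname{sym}$ for a linear map $L$ of $\operatorname{sym}\mathcal W$ onto $\mathcal W_A$. The $SA$ part of (3.6) is $-\frac12\int\operatorname{sym}\phi\otimes L\operatorname{sym}\phi\,du$, whose range is $\mathcal W_A$. ∎

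These ranges are fixed by integrals of squares, which oscillation cannot cancel. This is why no resonance condition arises.

# Chapter 4. Identifiability at Every Horizon

## 4.1 Failure at Level Three

**Proof of Theorem 1.1(1).** The first three levels amount to $H$. Its symmetric part is half the covariance of $X_1-X_0$ and is positive definite. In suitable coordinates, $H$ is therefore a direct sum of blocks $1$ and $I+\rho J$, where $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

A scalar process of rate $\kappa$ and suitable variance realises a block $1$. The planar process with $\Sigma=sI$ and $\vartheta=\kappa I-bJ$ has

$$H=s\big[(1-e^{-\kappa}\cos b)I+(b-e^{-\kappa}\sin b)J\big].$$

The ratio of the second coefficient to the first takes every real value as $b$ varies. So suitable $b$ and $s$ realise $I+\rho J$. Independent blocks give $\tilde\psi$. The last assertion follows from invariance of domain, since $\dim\Psi>d^2$. ∎

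## 4.2 Reversible Processes

Let $F_\lambda(u)=(1-e^{-\lambda u})/(1-e^{-\lambda})$ for $\lambda>0$, and $F_0(u)=u$. These distribution functions have monotone likelihood ratios, so $F_\lambda(u)$ increases strictly with $\lambda$ for $0<u<1$. Put

$$f_1(\lambda,\lambda')=\int_0^1F_\lambda(1-u)\,dF_{\lambda'}(u),\qquad f_2(\lambda,\lambda')=\int_0^1F_\lambda\,dF_{\lambda'} .$$

The function $f_1$ is symmetric and strictly increasing in each argument. Since $f_2(\lambda,\lambda')=1-f_2(\lambda',\lambda)$, the function $f_2$ increases strictly in $\lambda$ and decreases strictly in $\lambda'$.

**Proof of case (R).** For any parameter, in coordinates with $\Sigma=I$, Duhamel's formula gives

$$A(1)=\Omega-\int_0^1e^{-\vartheta s}\,\Omega\,e^{-\vartheta^\top(1-s)}\,ds .$$

The semigroups are strict contractions because $\vartheta+\vartheta^\top=Q>0$. Hence $A(1)=0$ only if $\Omega=0$, and every partner of a reversible $\psi$ is reversible.

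Lemmas 3.2(a) and 3.3 now give $\tilde\beta=\beta$ and $\tilde{\mathcal W}=\mathcal W$. Choose coordinates in which $\Sigma$ and $\vartheta$ are diagonal. All elements of $\mathcal W$ are then diagonal, so $\tilde\Sigma$ and $\tilde\vartheta$ are diagonal too.

Thus $h_{ii}=H_{ii}F_{\lambda_i}$ and $\tilde h_{ii}=H_{ii}F_{\tilde\lambda_i}$. For $i\ne j$, parts (d) and (a) of Lemma 3.2 show that $f_1$ and $f_2$ take the same values at $(\lambda_i,\lambda_j)$ and $(\tilde\lambda_i,\tilde\lambda_j)$. If $\tilde\lambda_i>\lambda_i$, equality for $f_1$ forces $\tilde\lambda_j<\lambda_j$, which contradicts equality for $f_2$. The opposite inequality is excluded in the same way. So the rates agree, and $H$ then determines $\Sigma$. ∎

## 4.3 Supporting Lemmas

Let $\psi$ be asymmetric, with $d\ge2$, and use coordinates with $\Sigma=I$. No proper non-zero subspace is invariant under both $\vartheta$ and $\vartheta^\top$, since reflection in it would be a symmetry. We call this *irreducibility*.

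Irreducibility implies that the symmetric elements of $\mathcal A$ are scalar, and hence that $\Omega\ne0$. By regularity,

$$\mathcal W=\mathcal W_0\oplus\mathbb R\Omega=\mathcal W_0\oplus\mathbb RQ .$$

So the symmetric elements of $\mathcal W$ form $\operatorname{span}(I,Q)$, and the antisymmetric elements form $\mathbb R\Omega$.

We also use a *splitting* property. Suppose $\mathcal U$ is a space of matrices and a symmetric tensor $\mathsf a\in\mathcal U\otimes\mathcal U$ has $\mathsf a^{SA}=0$. Then $\mathsf a=\mathsf a^{SS}+\mathsf a^{AA}$, and both summands have range in $\mathcal U$. To see this, contract $\mathsf a$ with $\ell\circ\operatorname{sym}$ and with $\ell\circ\operatorname{asym}$.

**Lemma 4.1 (Separating vectors).** *If $\psi$ is asymmetric, there is a dense set of $\xi\in\mathbb R^d$ such that no non-zero element of $\mathcal W_A$ annihilates $\xi$.*

**Proof.** Define $L_\xi m=(m-m^\top)\xi$ for $m\in\mathcal A$. Choose $\xi$ with three properties:

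1. The map $L_\xi$ has maximal rank.
2. The map $m\mapsto m\xi$ is injective on $\mathcal A$.
3. $L_\xi e\ne0$ for each idempotent $e\in\mathcal A$ other than $0$ and $I$.

Each defines a non-empty Zariski-open set. For the second, use a vector whose annihilating polynomial is the minimal polynomial of $\vartheta$. For the third, note that there are finitely many such idempotents and none is symmetric.

It suffices to show that $\mathcal K=\ker L_\xi$ equals $\mathbb RI$. Let $m,n\in\mathcal K$. For every $\eta$, the vector $L_\eta m$ lies in the image of $L_\xi$, since otherwise $L_{\xi+\epsilon\eta}$ would have larger rank for small $\epsilon\ne0$. This step is familiar from the theory of locally linearly dependent operators [3].

For $k\in\mathcal A$, commutativity gives $\langle n\xi,L_\xi k\rangle=\langle L_\xi n,k\xi\rangle=0$. Therefore $\langle n\xi,(m-m^\top)\eta\rangle=0$ for all $\eta$, and

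$$mn\xi=m^\top n\xi=m^\top n^\top\xi=(mn)^\top\xi .$$

So $\mathcal K$ is an algebra, and each $m\in\mathcal K$ acts symmetrically on the invariant subspace $\mathcal K\xi$. By property 2, $m$ has the same minimal polynomial as this restriction, and its roots are thus real and simple. The spectral projections of $m$ are idempotents in $\mathcal K$. By property 3, $m$ is scalar. ∎

The next lemma shows that locating $\mathcal W_0$ inside $\mathcal W$ restores the missing time channel.

**Lemma 4.2 (Recovery of the clock).** *Let $\psi$ be asymmetric. If a partner satisfies $\tilde\beta=\beta$, $\tilde{\mathcal W}=\mathcal W$ and $\tilde{\mathcal W}_0=\mathcal W_0$, then $\tilde\psi=\psi$.*

**Proof.** We have $\tilde\Omega\in\mathbb R\Omega$, and both matrices are congruent to $H$ modulo $\mathcal W_0$. Hence $\tilde\Omega=\Omega$. The functional $\tau$ on $\mathcal W$ with $\tau(\Omega)=1$ and $\tau(\mathcal W_0)=0$ therefore satisfies

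$$\tau(h(u))=\tau(\tilde h(u))=u .$$

Contracting the second factor of either $\alpha$ or $\beta$ with $\tau$ gives $\int h\,du$, and likewise for the partner. So $\int h\,du=\int\tilde h\,du$ and $\mathsf a\in\mathcal W_0\otimes\mathcal W_0$. Lemma 3.2(c) gives $\mathsf a^{SA}=0$. By splitting, $\mathsf a$ is a multiple of $I\otimes I$, and Lemma 3.2(d) gives $\mathsf a=0$.

The matrices $\tilde\Sigma$ and $\tilde\Sigma\tilde\vartheta-\vartheta=\frac12(\tilde Q-Q)$ are symmetric elements of $\mathcal W_0$. Hence

$$\tilde\Sigma=tI,\qquad t\tilde\vartheta=\vartheta+rI$$

for some $t>0$ and real $r$.

Fix an eigenvalue $\lambda$ of $\vartheta$. Consider the complex-valued functional sending $p(\vartheta)+c\Omega$ to $p(\lambda)$ for each polynomial $p$. It maps $h$ and $\tilde h$ to

$$F(u)=1-e^{-\lambda u},\qquad \tilde F(u)=t\big(1-e^{-(\lambda+r)u/t}\big).$$

These functions share the three numbers $V=F(1)$, $U=\int F\,du$ and $\int F(1-u)\,dF(u)$. Evaluating the last two gives

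$$U=1-\frac V\lambda=t\Big(1-\frac V{\lambda+r}\Big),\qquad \lambda(V-U)=(\lambda+r)(V-U).$$

Suppose $r\ne0$. Then $U=V\ne0$. So $\lambda$ is not real, since $F$ is strictly increasing for real $\lambda$. Moreover,

$$\frac1V=1+\frac1\lambda=\frac1t+\frac1{\lambda+r}.$$

Taking imaginary parts gives $|\lambda|=|\lambda+r|$. This is impossible, because both numbers have positive real part.

Hence $r=0$ and $U=tU$. Since $|1-e^{-\lambda}|<|\lambda|$, we have $U\neq0$, so $t=1$. ∎

## 4.4 Identifiability Without Symmetries

**Proof of case (N).** Choose coordinates with $\Sigma=I$ and $Q$ diagonal. Assume first that the partner $\tilde\psi$ is regular.

*Step 1: the tensors $\beta$ agree.* Lemmas 3.2(c) and 3.3 give $\tilde{\mathcal W}_A=\mathcal W_A$. The matrix

$$\int_0^1S_{\xi\xi}\,dA-\int_0^1\tilde S_{\xi\xi}\,d\tilde A$$

therefore lies in $\mathcal W_A$. It annihilates $\xi$ by Lemma 3.2(b). By Lemma 4.1 and continuity, it vanishes for all $\xi$. Thus $\mathsf b^{SA}=0$, and Lemmas 3.2 and 3.3 give

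$$\tilde\beta=\beta,\qquad \mathsf a^{SA}=0,\qquad \tilde{\mathcal W}=\mathcal W .$$

*Step 2: the form of $\mathsf a$.* Let $R_i=e_ie_i^\top$. The symmetric elements of $\mathcal W$ are diagonal, so splitting gives

$$\mathsf a=\sum_{i,j}k_{ij}R_i\otimes R_j+c\,\Omega\otimes\Omega .$$

With $\xi=e_i$, Lemma 3.2(d) reads

$$\sum_{j\ne i}k_{ij}\eta_j^2=c\Big(\sum_j\Omega_{ij}\eta_j\Big)^2\qquad\text{for all }\eta .$$

If $c\ne0$, each row of $\Omega$ has at most one non-zero entry. Some coordinate plane is then invariant under $Q$ and $\Omega$, which contradicts irreducibility because $d\ge3$. Hence $c=0$ and $\mathsf a=\sum_ik_{ii}R_i\otimes R_i$.

*Step 3: the spaces $\mathcal W_0$ agree.* If $\mathsf a=0$, this follows from Lemma 3.3. Otherwise $\mathcal W$ contains some $R_i$, which we write as $R=vv^\top$. Then

$$\operatorname{span}(I,Q)=\operatorname{span}(I,R),\qquad \mathcal W=\mathcal A\oplus\mathbb RR .$$

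The space $\mathcal Av$ is invariant under $\vartheta$ and $R$, hence under $\vartheta^\top=Q-\vartheta$. So it equals $\mathbb R^d$. Therefore $\dim\mathcal A=d$ and $m\mapsto mv$ is injective on $\mathcal A$. The same argument applies to $m\mapsto m^\top v$.

By regularity, $\tilde{\mathcal W}_0$ does not contain $\Omega$, so it is a hyperplane of $\mathcal W$. Suppose it differs from $\mathcal A$. Since $d\ge3$, it contains two independent elements $m,n\in\mathcal A$. It also contains an element $k+R$ with $k\in\mathcal A$.

As $\tilde\Sigma$ is a symmetric element of $\mathcal W$, we can write $\tilde\Sigma^{-1}=pI+p'R$. Commutativity of $\tilde{\mathcal A}$ gives $m\tilde\Sigma^{-1}n=n\tilde\Sigma^{-1}m$, that is,

$$p'(mRn-nRm)=0 .$$

The matrices $mRn$ and $nRm$ have the distinct images $\mathbb Rmv$ and $\mathbb Rnv$. So $p'=0$, and $\tilde{\mathcal W}_0=\tilde{\mathcal A}$ is commutative. Then $R$ commutes with $m$ and $n$, which makes both $mv$ and $nv$ multiples of $v$. This contradicts their independence.

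Thus $\tilde{\mathcal W}_0=\mathcal W_0$, and Lemma 4.2 gives $\tilde\psi=\psi$.

*Step 4: every partner is regular.* Otherwise some partner has a symmetry $g\ne\pm I$. This fixes the common truncated expected signature, so $g\cdot\psi$ is a regular partner of $\psi$. Steps 1–3 give $g\cdot\psi=\psi$, contrary to asymmetry. ∎

**Remark 4.3 (Asymmetry is generic).** The triple $(\Sigma,Q,\Omega)$ gives free coordinates on $\Psi$, with $\Sigma,Q$ positive definite and $\Omega$ antisymmetric. Suppose $\Sigma=I$ and $Q$ is diagonal with distinct entries. Every symmetry is then a diagonal matrix of signs, and it equals $\pm I$ if the graph of non-zero entries of $\Omega$ is connected. Hence almost every parameter is asymmetric. This proves Theorem 1.1(3) for $d\ge3$.

# Chapter 5. Two-Dimensional Processes

Steps 2 and 3 above use $d\ge3$. This chapter proves Theorem 1.1(3) in the plane, the setting of the experiments in [15].

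## 5.1 Exact Formulas

Write the eigenvalues of $\theta$ as $\lambda_{1,2}=\kappa\pm\sqrt\zeta$. The pair $\chi=(\kappa,\zeta)$ ranges over the connected set $\{\kappa>0,\ \zeta<\kappa^2\}$. Put

$$x(u)=1-e^{-\kappa u}\cosh(\sqrt\zeta\,u),\qquad y(u)=\int_0^ue^{-\lambda_1s-\lambda_2(u-s)}\,ds .$$

These real functions are analytic in $\chi$, and $y(1)<1$. The Cayley–Hamilton theorem gives $I-e^{-\vartheta u}=xI+y(\vartheta-\kappa I)$. With $N=\frac12Q-\kappa\Sigma$, we obtain

$$S=x\Sigma+yN,\qquad A=(u-y)\Omega,\qquad \mathcal W_0=\operatorname{span}(\Sigma,N-\Omega). \tag{5.1}$$

Let $\omega=\Omega_{12}$ and $q(s)=s_1^2-\zeta s_2^2$. Taking the determinant of $\Sigma\big(s_1I+s_2(\vartheta-\kappa I)\big)$ gives

$$\det(s_1\Sigma+s_2N)=q(s)\det\Sigma-\omega^2s_2^2 . \tag{5.2}$$

## 5.2 Almost-Everywhere Identifiability

**Proof of Theorem 1.1(3) for $d=2$.** Discarding a null set, assume $N\ne0$ and $\omega\ne0$. In suitable coordinates $\Sigma=I$ and $N=\operatorname{diag}(n,-n)$. So $\dim\mathcal W=3$ and $\psi$ is asymmetric.

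In the plane, Lemma 3.2(b) says directly that $\mathsf b^{SA}=0$. Every partner thus has $\tilde\beta=\beta$ and $\tilde\alpha^{SA}=\alpha^{SA}$. Since $\beta$ has range $\mathcal W$ and $\dim\tilde{\mathcal W}\le3$, we also have $\tilde{\mathcal W}=\mathcal W$.

*Step 1: invariants of the spectrum.* Put $z=(x,y)$ and $Z(u)=(u-y(u))/(1-y(1))$. Define

$$p_0=z(1),\quad p_1=\int_0^1z\,dZ,\quad p_2=\int_0^1z(1-u)\,dZ(u),\quad \mathcal R=\int_0^1z\wedge dz ,$$

where $\wedge$ is the determinant. These depend only on $\chi$.

The curve $z$ spans $\mathbb R^2$ and solves an affine differential equation. The first argument in Lemma 3.3 therefore shows that $\int z\otimes dz$ is invertible. Its symmetric part has rank at most one, so $\mathcal R\ne0$. By connectedness, $\mathcal R$ has the same sign for all $\chi$.

For a partner, define $L$ by requiring $\tilde s_1\tilde\Sigma+\tilde s_2\tilde N=s_1\Sigma+s_2N$ when $s=L\tilde s$. Equality of $H$, $\beta$ and $\alpha^{SA}$ gives

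$$L\tilde p_k=p_k\quad(k=0,1,2),\qquad \tilde{\mathcal R}\det L=\mathcal R,\qquad \rho:=\frac{\tilde\omega}{\omega}=\frac{1-y(1)}{1-\tilde y(1)} . \tag{5.3}$$

In particular $\det L>0$ and $\rho>0$. Also $\mathcal I(\tilde\chi)=\mathcal I(\chi)$, where

$$\mathcal I(\chi)=\mathcal R^{-1}\,(p_0\wedge p_2,\ p_1\wedge p_2).$$

*Step 2: countably many competing spectra.* Let $(\lambda_1,\lambda_2)$ tend to infinity along the real ray $\lambda_2=2\lambda_1$. The map $\mathcal I$ is unchanged if we give $z$ the coordinates $1-e^{-\lambda_iu}$. Then, up to errors that are exponentially small together with their first derivatives,

$$p_0=(1,1),\quad p_2=\Big(1-\frac1{\lambda_1},1-\frac1{\lambda_2}\Big),\quad p_1=p_2+\frac{p_0}{2(\lambda_1+\lambda_2)},\quad \mathcal R=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}.$$

To the same accuracy, $\mathcal I=-(\lambda_1\lambda_2)^{-1}(\lambda_1+\lambda_2,\tfrac12)$. So neither the Jacobian nor the first coordinate of the analytic map $\mathcal I$ vanishes identically.

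Thus $\mathcal I$ is a local diffeomorphism off a null set. By Sard's theorem, for almost every $\chi$ the value $\mathcal I(\chi)$ is regular and has non-zero first coordinate. Fix such a $\chi$. Only countably many $\tilde\chi$ can occur, and each determines $L$ and $\rho$ through (5.3).

*Step 3: each competing spectrum excludes at most one value of $\nu=\det\Sigma/\omega^2$.* Fix $\tilde\chi$. By (5.2), a partner yields an identity of quadratic forms

$$\nu\,q(s)-s_2^2=\nu'\,\tilde q(\tilde s)-\rho^2\tilde s_2^2\qquad(s=L\tilde s)$$

for some $\nu'$. Suppose such an identity holds for two different values of $\nu$. Subtraction gives $\tilde q(\tilde s)=c\,q(s)$. Evaluating at $p_0$ shows that $c>0$, since $q(p_0)=\det(I-e^{-\vartheta})>0$, and likewise for the partner.

It follows that, for some $c'$,

$$\rho^2\tilde s_2^2=c's_1^2+(1-c'\zeta)s_2^2 .$$

The left side is a non-zero square. So either $c'=0$, or $c'>0$ and $\zeta=1/c'$. In the second case $\tilde s_2=0$ at $s=(0,1)$, so that $\tilde q\ge0>q$ there, a contradiction.

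Hence $\rho\tilde s_2=\pm s_2$. This makes $\tilde\Sigma$ a positive multiple of $\Sigma$, and $\det L>0$ selects the plus sign. Therefore $\tilde N\in\rho N+\mathbb R\Sigma$ and $\tilde\Omega=\rho\Omega$. By (5.1), $\tilde{\mathcal W}_0=\mathcal W_0$, and Lemma 4.2 gives $\tilde\psi=\psi$.

So a partner other than $\psi$ with spectrum $\tilde\chi$ can exist for at most one value of $\nu$.

*Step 4: measure.* The undetermined parameters under consideration form a $\sigma$-compact set. Its image under $\psi\mapsto(\chi,\nu)$ is therefore measurable, and it is null by Steps 2 and 3 and Fubini's theorem. This map is a submersion, because in the coordinates above it restricts to

$$(\kappa,n,\omega)\mapsto(\kappa,\ n^2-\omega^2,\ \omega^{-2}).$$

The undetermined parameters therefore form a null set. ∎

# Chapter 6. Short Blocks and Calibration

This chapter proves case (B). On a short block the process is close to Brownian motion, whose level-two curve is $h_0(u)=uI/2$.

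## 6.1 Coordinates Near Brownian Motion

Put $B=\Sigma\vartheta^2$, so that

$$h(u)=\tfrac12Qu-B\int_0^u(u-s)e^{-\vartheta s}\,ds . \tag{6.1}$$

Write $|C|=(C^\top C)^{1/2}$.

**Lemma 6.1 (Inversion).** *With $\hat B=Q^{-1/2}BQ^{-1/2}$,*

$$\vartheta=Q^{-1/2}\big(\hat B+|\hat B|\big)Q^{1/2},\qquad \operatorname{tr}(Q^{-1}\theta\Sigma\theta^\top)=\operatorname{tr}|\hat B| .$$

**Proof.** Let $P=\vartheta^\top\Sigma\vartheta$, which is positive definite. The Lyapunov equation gives $Q\vartheta=B+P$ and $\vartheta^\top P+P\vartheta=\vartheta^\top Q\vartheta$. Hence

$$B^\top Q^{-1}B=(Q\vartheta-P)^\top Q^{-1}(Q\vartheta-P)=PQ^{-1}P .$$

So $Q^{-1/2}PQ^{-1/2}=|\hat B|$, and both claims follow. ∎

Araki and Yamagami [2] prove that $\||C|-|C'|\|_{\rm HS}\le\sqrt2\,\|C-C'\|_{\rm HS}$. Thus $\vartheta$ is a Lipschitz function of $(Q,B)$ near $(I,0)$.

We also record a computation. For symmetric $C$, adding $(u^2-u)C$ to $h_0$ changes $\alpha$ and $\beta$ by exactly

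$$\mathsf a=-\tfrac1{12}(I\otimes C+C\otimes I),\qquad \mathsf b=\tfrac1{12}(I\otimes C-C\otimes I). \tag{6.2}$$

The terms quadratic in $C$ integrate to zero. If these tensors satisfy the conclusions of Lemma 3.2, then (a) makes $C$ scalar and (d) gives $C=0$.

## 6.2 Exclusion of Distant Partners

**Lemma 6.2 (Compactness).** *If $\Phi_{1,4}(\psi_n)$ converges to its value for standard Brownian motion, then $(Q_n,B_n)\to(I,0)$ and $h_n\to h_0$ in $C^1[0,1]$.*

**Proof.** *Step 1: it suffices that the spectrum tends to zero.* Suppose it does. The curve $h_n$ solves a linear equation of order $d+2$ whose characteristic roots are $0,0$ and the eigenvalues of $-\vartheta_n$. Let $m_n$ be the maximum of $1$ and the norm of its initial data. Along a subsequence, $h_n/m_n$ converges locally, with all derivatives, to a polynomial.

For $t\ge1$, the Cauchy–Schwarz inequality gives

$$\|h_n(t+1)-2h_n(t)+h_n(t-1)\|=\big\|\mathbb E\,(X_1-X_0)(X_{t+1}-X_t)^\top\big\|\le2\operatorname{tr}H_n .$$

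If $m_n\to\infty$ along a subsequence, the limit would be a non-zero affine function vanishing at $0$ and $1$. So $m_n$ is bounded, and each subsequential limit of $h_n$ has degree at most two.

Such a limit has a symmetric derivative at $0$ and the value $I/2$ at $1$. It therefore equals $h_0+(u^2-u)C$ with $C$ symmetric. Lemma 3.2 and (6.2) give $C=0$, which proves the conclusion.

*Step 2: the spectrum tends to zero when $d=2$.* Otherwise pass to a subsequence whose spectral radius is bounded below, and suppress $n$. Then $1-y(1)$ is bounded below too.

Use coordinates with $\Sigma=I$ and $Q=2\operatorname{diag}(r_1,r_2)$. In these coordinates $0<H_{ii}\le2$ and $H_{12}=A_{12}(1)$. Convergence to the Brownian values implies, whatever the lengths of the new basis vectors,

$$\frac{H_{12}^2}{H_{11}H_{22}}\to0,\qquad \frac{E_{1122}}{H_{11}H_{22}}\to\frac12 .$$

Hence $\omega^2=o(H_{11}H_{22})$. Variation of constants gives

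$$h_{12}=\omega(u-y),\qquad h_{ii}=1-e^{-r_iu}+\omega^2\int_0^ue^{-r_i(u-s)}y(s)\,ds .$$

The function $y$ solves $y''+2\kappa y'+(\det\vartheta)y=0$ with $y(0)=0$ and $y'(0)=1$. Its energy decreases, so $|y'|\le1$ and $|y|\le1$ on $[0,1]$. Thus $h_{12}$ has total variation at most $2|\omega|$, and the last term of $h_{ii}$ has total variation at most $2\omega^2=o(H_{ii})$.

Equation (3.3) now gives $f_1(r_1,r_2)\to\frac12=f_1(0,0)$. By monotonicity, $r_1,r_2\to0$. Since also $\omega\to0$, the spectrum tends to zero, a contradiction.

*Step 3: general dimension.* The orthogonal projection of $X$ onto a real $\vartheta_n$-invariant plane is a planar OU process, to which Steps 1 and 2 apply. So all non-real eigenvalues tend to zero. An invariant plane always exists, so there are also unit vectors $\eta=\eta_n$ with $h_{\eta\eta}\to u/2$ in $C^1$.

If $\xi=\xi_n$ is a unit eigenvector of $\vartheta_n$ with real eigenvalue $\lambda$, then $h_{\xi\xi}=H_{\xi\xi}F_\lambda$. The left side of (3.4) tends to zero. This gives $\int F_\lambda\,du\to\frac12$, and hence $\lambda\to0$. Step 1 finishes the proof. ∎

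## 6.3 Identifiability on Short Blocks

**Proof of case (B).** Suppose no $\varepsilon_d$ exists. By Lemma 6.1 and a change of coordinates, there are parameters with $Q_n=I$ and $B_n\to0$ that have partners $\tilde\psi_n\ne\psi_n$. Then $\vartheta_n\to0$ and $h_n\to h_0$ in $C^1$. Lemma 6.2 gives $(\tilde Q_n,\tilde B_n)\to(I,0)$.

Put $\delta_n=\|Q_n-\tilde Q_n\|+\|B_n-\tilde B_n\|$. By Lemma 6.1 and the Lipschitz bound, $\delta_n>0$ and $\vartheta_n-\tilde\vartheta_n=O(\delta_n)$. Equation (6.1) gives, in $C^1[0,1]$,

$$h_n-\tilde h_n=\tfrac12(Q_n-\tilde Q_n)u-\tfrac12(B_n-\tilde B_n)u^2+o(\delta_n).$$

The left side vanishes at $u=1$. So along a subsequence $(h_n-\tilde h_n)/\delta_n\to(u^2-u)C$, with $C$ symmetric and non-zero.

By bilinearity, $\mathsf a_n/\delta_n$ and $\mathsf b_n/\delta_n$ converge to the tensors (6.2). The linear conclusions of Lemma 3.2 pass to the limit and force $C=0$, a contradiction. ∎

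This completes the proof of Theorem 1.1.

## 6.4 Implications for Calibration

**Corollary 6.3 (Single-path consistency).** *Let $\hat\Phi_K$ be the average of the signatures, truncated at level four, of $K$ consecutive blocks of length $T$. Suppose the true parameter $\psi$ is determined and lies in a compact set $\mathcal C\subset\Psi$. Then any minimisers $\hat\psi_K$ of $\|\hat\Phi_K-\Phi_{T,4}(\cdot)\|$ over $\mathcal C$ converge to $\psi$ almost surely.*

**Proof.** The block signatures are stationary, ergodic and integrable, so $\hat\Phi_K\to\Phi_{T,4}(\psi)$ almost surely. By minimality and continuity, every limit point of $\hat\psi_K$ is a partner of $\psi$. ∎

By case (B), one sufficiently short block length works for all parameters in $\mathcal C$. The corollary concerns exact signatures. Interpolating discrete observations adds a bias of the kind studied in [10, 16].

# Chapter 7. Conclusion

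For stationary OU processes in dimension at least two, identification without a time channel begins at level four. Lower levels place no constraint on the speed of mean reversion, so calibration at $M=2$ or $M=3$ needs other information to select it. The fourth level records enough of the level-two curve to restore its time parametrisation in all the cases of Theorem 1.1.

Several limitations remain. At long horizons we have not settled the irreversible processes with non-trivial symmetries, nor a null set of planar processes. We know of no undetermined parameter, and it is natural to ask whether $\Phi_{T,4}$ is injective on all of $\Psi$. The constant $\varepsilon_d$ comes from a compactness argument and is not explicit. Finally, the results do not bound the numerical conditioning of the inverse problem.

# Appendix. Proof of the Level-Four Formula

Let $X^\epsilon$ be the piecewise linear interpolation of $X$ on a uniform mesh of width $\epsilon$. For a continuous semimartingale, the iterated integrals of $X^\epsilon$ converge in probability to the Stratonovich integrals [7, Chapter 14]. Here they are polynomials of bounded degree in Gaussian variables, so their expectations converge too.

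For $s<t$,

$$\mathbb E\big[\dot X^\epsilon_s(\dot X^\epsilon_t)^\top\big]=\epsilon^{-1}Q\,\mathbf 1\{s,t\text{ lie in one cell}\}+k_\epsilon(s,t),$$

where $k_\epsilon$ is uniformly bounded and tends pointwise to $h''(t-s)$.

Apply Wick's formula on $0<t_1<t_2<t_3<t_4<1$. If the singular term joins two non-adjacent times, it confines an intermediate time to the same cell, and the total contribution is $O(\epsilon)$. If it joins adjacent times, it contributes the factor $\frac12Q=h'(0)$ in the limit. The three pairings therefore have the following limits.

**Pairing $(12)(34)$.** Integrating out $t_1$ and $t_4$ gives

$$\int_{t_2<t_3}h'_{ij}(t_2)\,h'_{kl}(1-t_3)\,dt_2\,dt_3=\alpha(ij,kl).$$

**Pairing $(14)(23)$.** The inner pair gives $h_{jk}(t_4-t_1)$. Integration by parts yields

$$\int_0^1(1-u)\,h''_{il}(u)\,h_{jk}(u)\,du=\beta(jk,il)-\gamma(il,jk).$$

**Pairing $(13)(24)$.** Integrating out $t_1$ and $t_4$ gives

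$$\int_{t_2<t_3}\big[h'_{ik}(t_3)-h'_{ik}(t_3-t_2)\big]\big[h'_{jl}(1-t_2)-h'_{jl}(t_3-t_2)\big]\,dt_2\,dt_3 .$$

The four products integrate to $H_{ik}H_{jl}-\alpha(ik,jl)$, $-\beta(jl,ik)$, $-\beta(ik,jl)$ and $\gamma(ik,jl)$. Since $\beta(ik,jl)+\beta(jl,ik)=H_{ik}H_{jl}$, their sum is $\gamma(ik,jl)-\alpha(ik,jl)$.

Adding the three pairings proves (3.2). ∎
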